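# THE ROUND COMPLEXITY OF SCALABLE SECURE MEDIAN AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Median aggregation protects federated learning against faulty clients, and two non-colluding servers can compute it on secret-shared updates. Sharing histograms keeps the servers' communication small, but high resolution then requires long uploads or many rounds. We determine how much of this cost is unavoidable without computational assumptions, for arbitrary encodings and arbitrary interaction between the servers. Suppose $n$ clients hold values from a domain of size $b$, and the servers communicate polylogarithmically many bits. Up to logarithmic factors, the optimal upload of an $r$-round protocol that reveals only the exact median is $\min\{b^{1/r},n\}$. If polylogarithmically many further bits may be revealed and $b\ge n$, the optimal upload drops to $n^{1/(2^r-1)}$. For $b=n$, polylogarithmic uploads therefore take $\Theta(\log n/\log\log n)$ rounds in the first case and $(1+o(1))\log_2\log n$ rounds in the second. In the second case we also determine the joint dependence on model dimension, server communication and rank error.

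## 1 INTRODUCTION

Federated learning trains a model on data that stays with its owners. The updates that clients send can expose their data, and a single faulty update can ruin an average. Secure multi-party computation (MPC) addresses the first problem, and the coordinate-wise median addresses the second (Yin et al., 2018). Combining them is expensive, because a median of secret-shared values ordinarily takes secure comparisons for every client.

Liu et al. (2021) avoid this cost with two servers and bucketing. Each client shares the indicator vector of the bucket that contains its update. The servers add the shares locally and find the median bucket with a number of comparisons independent of the number of clients. The price is an upload proportional to the number of buckets. Their system therefore uses few buckets and moves them from round to round.

This leaves a basic question open: **what does the true median cost if the servers' communication must stay small?** Better encodings might exist. They need not be linear, and the servers might exploit them in a long conversation. Counting bits does not rule this out, since shares of $\log b$ bits already give the two servers, jointly, all of the data.

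We answer the question for unconditional security.

- **Bucketing is optimal under full security.** If only the median is revealed and the servers communicate $C$ bits, an $r$-round protocol needs upload $\tilde\Omega(\min\{b^{1/r},n/C\})$ per coordinate. Repeated bucketing attains the first term. For scalar inputs, a one-round protocol given here attains the second.
- **A little leakage saves exponentially many rounds.** By publishing two approximate quantiles per round, the servers can find the exact median with upload $\tilde O(n^{1/(2^r-1)})$ per coordinate.
- **That protocol is optimal too.** For $b\ge n$ we prove a matching lower bound for every number of rounds, dimension, communication budget and rank error. It needs only success probability $2/3$ and a bound on what each server learns from its own uploads.

For scalar inputs, $b=n$ and polylogarithmic server communication, the optimal uploads are as follows, up to logarithmic factors.

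| Rounds | 1 | 2 | 3 | $r$ |
|---|---|---|---|---|
| Only the median is revealed | $n$ | $n^{1/2}$ | $n^{1/3}$ | $n^{1/r}$ |
| Polylogarithmic leakage | $n$ | $n^{1/3}$ | $n^{1/7}$ | $n^{1/(2^r-1)}$ |

## 2 RELATED WORK

Aggarwal et al. (2004) compute a ranked element securely by binary search over the domain. Tueno et al. (2019) use a constant number of rounds and pairwise comparisons. Prio (Corrigan-Gibbs & Boneh, 2017) aggregates additively shared encodings, including histograms, and is the basis of the protocol of Liu et al. (2021). These works give constructions. Known lower bounds for unconditional MPC, such as those of Damgård et al. (2019), do not address the tradeoff studied here.

With one-way functions, two servers can hold short shares of point and comparison functions (Gilboa & Ishai, 2014; Boyle et al., 2015; Boneh et al., 2021). Binary search then finds the median after one short upload. Gilboa and Ishai show that short two-party shares of point functions imply one-way functions. Their result concerns additive reconstruction without interaction, whereas our servers interact and may use any reconstruction. With three servers, point functions have unconditional shares of subpolynomial size (Boyle et al., 2022), so the restriction to two servers matters.

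Our protocol is assembled from known ideas: sign sketches (Alon et al., 1999), dyadic decomposition for quantiles (Gilbert et al., 2002), secure aggregation of sketches for medians (Melis et al., 2016), and window narrowing (Munro & Paterson, 1980). Selection from random-order streams also takes $\Theta(\log\log n)$ passes (Guha & McGregor, 2009; Chakrabarti et al., 2008), and our nested hard instance is in the spirit of those lower bounds. The obstacle there is memory. Our servers store every upload, and the obstacle is privacy.

Our proofs use the hybrid conditioning of Barak et al. (2010). Lemma B.2 is a distributional analogue of the variance decomposition behind the gap-majority lemma of Sawettamalya & Yu (2026). We also use the I-MMSE identity (Guo et al., 2005) and the product theorem for XOR games (Cleve et al., 2008; Lee et al., 2008).

## 3 PRELIMINARIES

**Medians.** Write $[n]=\{1,\dots,n\}$ and $\bar n=\lceil n/2\rceil$. Client $i\in[n]$ holds $x_i\in[b]^d$, where $n,b\ge2$. In a given coordinate, let $\mathrm{rk}(y)$ be the number of clients whose value is at most $y$. For an integer $\Delta\ge0$, call $y$ a *$\Delta$-median* if
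$$\mathrm{rk}(y)\ge \bar n-\Delta\qquad\text{and}\qquad \mathrm{rk}(y-1)<\bar n+\Delta .$$
The median is the unique $0$-median. A $\Delta$-median lies in the range of the correct values whenever fewer than $\bar n-\Delta$ clients are faulty.

**Information.** Logarithms written $\log$ are binary. Costs are in bits. In the proofs, entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are in nats. Total variation distance is $\mathrm{TV}$. The notation $\tilde O,\tilde\Omega$ hides powers of $\log(ndb/\gamma)$, where $\gamma$ is the failure probability. All random variables in a protocol have finite range.

## 4 PROBLEM DESCRIPTION

There are two servers $S_0,S_1$ and a public random string $R$. The servers' coins may be correlated with each other and with $R$, which allows MPC preprocessing. Each client has independent private coins.

In each of $r$ **rounds**, every client sends one message to each server. The messages may depend arbitrarily on the client's identity, input and coins, on $R$, and on earlier broadcasts. The servers then converse, with any number of exchanges, and make public broadcasts. The last broadcast contains the output. There are no other channels.

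The **upload** $M$ is the number of bits a client sends to $S_0$ over all rounds. Our protocols send equally many bits to $S_1$, and our lower bounds place no limit on those. The **server communication** $C$ is the total length of the conversations and broadcasts.

### 4.1 Security Threat Model

Parties are semi-honest and computationally unbounded. We consider two requirements.

**Full security.** On every input, the output is the coordinate-wise median with probability at least $1-n^{-2}$. Moreover, for either server, the joint law of $R$, the uploads it receives and the broadcasts differs by at most $n^{-2}$ in total variation between any two inputs with the same median. Standard simulation-based security with error $n^{-2}/2$ implies this.

**Leakage $L$.** For either server and every input distribution, $R$ and the uploads to that server carry at most $L$ bits of information about the inputs.

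Neither definition asks the servers' conversation to be private. Our lower bounds therefore also cover calls to an ideal secure comparison: a call on $\ell$-bit words can be replaced by $O(\ell)$ bits sent in the clear.

### 4.2 Baseline solution

Bucketing can be repeated on the same inputs. In each round, split the current interval into $\lceil b^{1/r}\rceil$ buckets, with outside values assigned to the end buckets. Clients share their indicator vectors. The servers binary-search the cumulative counts with secure comparisons and broadcast the median bucket, which becomes the next interval. Every opened bit is determined by the median, so the protocol is fully secure.

**Complexity.** For $r\le\log b$, this gives $M=\tilde O(d\,b^{1/r})$ and $C=\tilde O(d)$.

## 5 SKETCHING BASED MEDIAN COMPUTATION

**Summary of the key idea.** Maintain a public window that contains the median. Only clients strictly inside it contribute to a sketch, and the others share zeros. If $s$ clients are inside, a sketch of length about $u$ estimates every rank to within $\sqrt{s/u}$. The next window therefore holds only $\sqrt{s/u}$ clients. In the last round, clients are grouped so that each group's error is below $1/2$ and disappears on rounding.

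Fix an integer $D\in[n]$ and a failure probability $\gamma$. Set
$$h=1+\lceil\log b\rceil,\qquad \rho=\lceil\ln(5rdbn/\gamma)\rceil,\qquad u=\max\Big\{\rho,\ \Big\lceil\big(n/D^{2^{r-1}}\big)^{1/(2^r-1)}\Big\rceil\Big\}.$$
Let $m$ be the least power of two that is at least $32h^4\rho u$. Put $s_0=n$ and $s_j=\sqrt{s_{j-1}/u}$.

Each value lies in $h$ dyadic intervals, and each prefix $[t]$ is the disjoint union of a set $\mathcal D(t)$ of at most $h$ of them. For each round, coordinate, client $i$ and dyadic interval $J$, the string $R$ supplies an independent uniform vector $\xi_i(J)\in\{\pm1\}^m$. Define
$$\varphi_i(x)=\sum_{J\ni x}\xi_i(J),\qquad \psi_i(t)=\sum_{J\in\mathcal D(t)}\xi_i(J).$$

---

**Algorithm 1** (run in parallel for all coordinates)

Start with $[\mathit{lo},\mathit{hi}]=[1,b]$. For $j=1,\dots,r$:

1. Client $i$ sets $z_i=\varphi_i(x_i)$ if $\mathit{lo}<x_i<\mathit{hi}$, and $z_i=0$ otherwise. It additively shares $z_i$ and $\mathbf 1\{x_i\le \mathit{lo}\}$ modulo the least power of two above $4nmh^2$.
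2. For any public $t$ with $\mathit{lo}\le t<\mathit{hi}$, the servers can locally compute shares of $m\,\widehat{\mathrm{rk}}(t)$, where
$$\widehat{\mathrm{rk}}(t)=\mathrm{rk}(\mathit{lo})+\frac1m\sum_i\langle z_i,\psi_i(t)\rangle .$$
$\mathrm{Search}(a)$ uses binary search with secure comparisons to find $t\in[\mathit{lo},\mathit{hi}]$ such that ($t=\mathit{lo}$ or $\widehat{\mathrm{rk}}(t-1)<a$) and ($t=\mathit{hi}$ or $\widehat{\mathrm{rk}}(t)\ge a$).
3. If $j<r$, broadcast the new window $[\mathrm{Search}(\bar n-s_j/4),\ \mathrm{Search}(\bar n+s_j/4)]$.
4. If $j=r$, output $\mathrm{Search}(\bar n)$. In the *exact variant*, $R$ assigns each client to one of $D$ groups uniformly and independently, and each group's contribution to the sum in $\widehat{\mathrm{rk}}(t)$ is rounded to the nearest integer inside the MPC. The *approximate variant* omits the rounding.

---

**Complexity.** Each search makes $O(h)$ queries. A query is a Boolean circuit of size $\tilde O(1)$, or $\tilde O(D)$ when rounding is used.

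## 6 THEORETICAL GUARANTEES

Below, $c>0$ is an absolute constant. Complete proofs are in the appendices.

### 6.1 Upload, Rounds and Server Communication

**Theorem 6.1** (Upper bound). *For $r\le\log(nb)$, Algorithm 1 has $L=0$ and*
$$M=\tilde O\Big(d+d\,\big(n/D^{2^{r-1}}\big)^{1/(2^r-1)}\Big).$$
*Except with probability $\gamma$, the exact variant outputs the median with $C=\tilde O(dD)$, and the approximate variant outputs a $\lfloor\sqrt D\rfloor$-median with $C=\tilde O(d)$. The view of one server and any set of clients can be perfectly simulated from their inputs, $R$, and the $O(rd\log b)$ broadcast bits. For $r=1$ and $\gamma=n^{-2}/2$, the exact variant is fully secure.*

**Theorem 6.2** (Lower bound with leakage). *Let $b\ge n$. Consider an $r$-round protocol with leakage $L$ in which, on every input, each output coordinate is a $\Delta$-median with probability at least $2/3$. Put $D=1+\Delta^2+(C+L)/d$. Then*
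$$1+\frac Md\ \ge\ \frac{c}{\log^{12}n}\left(\frac{n}{D^{2^{r-1}}}\right)^{1/(2^r-1)} .$$

For $L\le C$, the two theorems match up to logarithmic factors once $C/d$ exceeds a fixed polylogarithm. The exact variant is optimal when $C/d\ge\Delta^2$, and the approximate variant is optimal otherwise.

**Theorem 6.3** (Lower bound with full security). *Every fully secure $r$-round protocol satisfies*
$$1+\frac Md\ \ge\ \frac{c}{\log^{15}(nb)}\,\min\Big\{b^{1/r},\ \frac{n}{C+1}\Big\}.$$

For $d=1$, this is matched by the better of the baseline and the one-round exact variant. For every $d$, it shows that the baseline's upload is optimal up to logarithmic factors whenever $n\ge(C+1)b^{1/r}$. The case $r=1$ is the task of finding the median bucket in Liu et al. (2021).

Solving these bounds for $r$ gives the round complexity.

**Corollary 6.4.** *Let $d=1$ and $n\le b\le n^{O(1)}$, and let $a$ be a sufficiently large constant. The least number of rounds in which the median can be computed with $M,C,L\le\log^a n$ is*
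$$\log\frac{\log n}{\log\log n}\pm O(1).$$
*For fully secure protocols with $M,C\le\log^a n$, it is $\Theta(\log n/\log\log n)$.*

### 6.2 Overview of the Lower Bounds

Both lower bounds rest on a statement about one client (Lemma B.3). Suppose the servers can locally turn their shares into vectors that agree or are opposite according to whether the input lies in a given interval. If the shares are private, this is possible for only $\tilde O(M+d)$ disjoint intervals. Otherwise $S_1$ could add Gaussian noise to its vectors, decode them against the $2^M$ possibilities for $S_0$, and see which sign was flipped.

For Theorem 6.2, we show that a short transcript that biases a threshold count modulo $w$ produces such vectors for some client. So at a threshold the clients could not predict, the count stays nearly uniform modulo $w$. In the hard instance, this residue decides which threshold matters in the next round.

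For Theorem 6.3, we arrange that the median is one of two nearby values, depending on whether a count reaches a given level. Broadcasts that distinguish the two values then correlate with the parity of the count. At most thresholds this correlation is exponentially small. Each round can therefore publish only about one more digit of the median in base $\tilde O(1+M/d)$.

## 7 CONCLUSION

Scalable secure median aggregation has two regimes. When nothing but the median may be revealed, repeated bucketing is optimal until one-round sketching becomes cheaper. When a few approximate quantiles may be revealed, exponentially fewer rounds suffice.

Three gaps remain. The logarithmic factors are not optimized, Theorem 6.2 assumes $b\ge n$, and for large $d$ the term $n/C$ in Theorem 6.3 falls short of the achievable $nd/C$. The lower bounds also concern fine rank accuracy: if rank error $\sqrt n$ is acceptable, one round of polylogarithmic upload per coordinate suffices.

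## A ANALYSIS OF ALGORITHM 1

*Proof of Theorem 6.1.* Fix a coordinate. Call a client *inside* if $\mathit{lo}<x_i<\mathit{hi}$. Each of the $m$ terms of $\langle\varphi_i(x_i),\psi_i(t)\rangle$ has mean $\mathbf 1\{x_i\le t\}$ and absolute value at most $h^2$. These terms are independent across clients and positions, and the signs used in a round are independent of its window. By Hoeffding's inequality, the contribution of any fixed set of at most $s$ inside clients deviates from its mean by more than $\frac14\sqrt{s/u}$ with probability at most
$$2\exp\Big(-\frac{s}{16u}\cdot\frac{m}{2sh^4}\Big)\le2e^{-\rho}.\tag{1}$$

Suppose the window entering round $j$ contains the median and has at most $s_{j-1}$ clients inside. By (1), all estimates are within $s_j/4$ of the true ranks, except with probability $2be^{-\rho}$. The guarantee of Search then shows that the new window $[\mathit{lo}',\mathit{hi}']$ contains the median. If $\mathit{lo}'<\mathit{hi}'$, it also gives
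$$\mathrm{rk}(\mathit{lo}')\ge\bar n-s_j/2,\qquad \mathrm{rk}(\mathit{hi}'-1)<\bar n+s_j/2.$$
So at most $s_j$ clients are inside the new window.

Since $us_j=\sqrt{us_{j-1}}$, the choice of $u$ gives $s_{r-1}\le uD$. The last estimates therefore have error at most $\sqrt D/4$, which proves the claim for the approximate variant.

In the exact variant, a group has at most $u$ inside clients in expectation. By the Chernoff bound it has more than $3u$ with probability at most $e^{-u}\le e^{-\rho}$. Otherwise (1) bounds its error by $\sqrt3/4<1/2$, and rounding removes the error. The total failure probability is at most $d(2rb+2Db+D)e^{-\rho}\le\gamma$.

The costs follow from the description. Each server's shares are uniform, so $L=0$. Evaluate the circuits with the protocol of Goldreich et al. (1987) and preprocessed multiplication triples. This is perfectly secure against a semi-honest server and costs $O(1)$ bits per gate. The result of a binary search determines all its comparison bits, so the broadcasts suffice for simulation. For $r=1$ the only broadcast is the output, which equals the median except with probability $\gamma$. ∎

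## B FROM MANY CLIENTS TO ONE

Fix a round $j$ and $N$ *active* clients, numbered $1,\dots,N$. Let $U$ consist of $R$, the servers' coins, and the inputs and coins of all other clients. The input of active client $i$ is a fixed injective function of $X_i$. The $X_i$ are independent, uniform on $[K]^d$, and independent of $U$. We use the following notation.

- $A_i,B_i$ are client $i$'s uploads to $S_0,S_1$ through round $j$, and $V_i=(X_i,A_i,B_i)$.
- $\Pi$ is the transcript of conversations and broadcasts through round $j$, and $\Psi=(U,\Pi)$.
- $\tau$ consists of $R$ and the broadcasts of rounds before $j$.
- $Q^i_\tau$ is the law of $V_i$ when client $i$ is run against the fixed string $\tau$, and $Q_\tau=\prod_iQ^i_\tau$.
- $W_i=(\Psi,A_{<i},B_{>i})$.

Given $U$, a transcript $\pi$ occurs exactly when each server's part of it is consistent with the uploads that this server would receive in response to the broadcasts in $\pi$. Hence there are $\{0,1\}$-valued functions $f,g$, depending on $(U,\pi)$, with
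$$\Pr[V=v,\ \Pi=\pi\mid U]=f(\mathbf a)\,g(\mathbf b)\prod_iQ^i_\tau(v_i),\tag{2}$$
where $\mathbf a,\mathbf b$ list the uploads in $v$. It follows that
$$\mathbb E\,\mathrm{KL}\big(P_{V\mid\Psi}\,\|\,Q_\tau\big)=H(\Pi\mid U).\tag{3}$$

**Lemma B.1.** *Both $\sum_iI(V_i;W_i\mid\tau,A_i)$ and $\sum_iI(V_i;W_i\mid\tau,B_i)$ are at most $H(\Pi\mid U)$.*

*Proof.* Expand (3) by the chain rule, revealing first $A_1,\dots,A_N$ and then $V_N,\dots,V_1$. The term for $V_i$ is
$$\mathbb E\,\mathrm{KL}\big(P_{V_i\mid\Psi,A_{\le N},V_{>i}}\ \|\ Q^i_\tau(\cdot\mid A_i)\big).$$
Its reference law depends only on $(\tau,A_i)$. So the term is at least $I(V_i;\Psi,A_{\le N},V_{>i}\mid\tau,A_i)\ge I(V_i;W_i\mid\tau,A_i)$. For the second sum, reveal $B_1,\dots,B_N$ and then $V_1,\dots,V_N$. ∎

Let $\mathrm{bias}_w(Z\mid\Psi)$ be the expected total variation distance between the law of $Z\bmod w$ given $\Psi$ and the uniform law.

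**Lemma B.2.** *Let $w\ge2$ be a power of two. Let $\chi:[K]^d\to\{0,1\}$ be determined by $\Psi$, and put $Z=\sum_i\chi(X_i)$. There are vectors $\alpha_i=\alpha_i(A_i,W_i)$ and $\beta_i=\beta_i(B_i,W_i)$ in a Euclidean unit ball such that*
$$\sum_i\mathbb E\|\alpha_i-(-1)^{\chi(X_i)}\beta_i\|^2\le w^2\ln w,$$
*and $\mathrm{bias}_w(Z\mid\Psi)\le\mathbb E\|\alpha_i\|$ for every $i$.*

*Proof.* Put $\mathcal F_i=(\Psi,A_{\le N},V_{>i})$, and let $p_i$ be the law of $\sum_{s\le i}\chi(X_s)\bmod w$ given $\mathcal F_i$. By (2), $p_i$ depends only on $(\Psi,A_{\le i},B_{>i})$. Thus $p_i$ is a function of $(A_i,W_i)$, and $p_{i-1}$ is a function of $(B_i,W_i)$.

Let $\sigma$ be the cyclic shift. Up to a common shift, the laws of $Z\bmod w$ given $\mathcal F_{i-1}$ and given $\mathcal F_i$ are $\sigma^{\chi(X_i)}p_{i-1}$ and $p_i$. Since $\|\sqrt p-\sqrt{p'}\|^2\le\mathrm{KL}(p\|p')$,
$$\sum_i\mathbb E\Big\|\sqrt{\sigma^{\chi(X_i)}p_{i-1}}-\sqrt{p_i}\Big\|^2\le\sum_iI(Z\bmod w;\,V_i\mid\mathcal F_i)\le\ln w .$$
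Take $\alpha_i=\Phi(p_i)$ and $\beta_i=\Phi(p_{i-1})$, with $\Phi$ from Lemma E.1. This proves the first claim. By convexity, $\mathrm{bias}_w(Z\mid\Psi)\le\mathbb E\,\mathrm{TV}(p_i,\mathrm{unif})\le\mathbb E\|\alpha_i\|$. ∎

The next lemma does not refer to a protocol.

**Lemma B.3.** *Let $X$ be uniform on $[K]^d$ and jointly distributed with $A,B,W$, where $A$ takes at most $2^M$ values. Suppose $W$ determines a family of pairs $e=(c,J)$, with $c\in[d]$ and $J\subseteq[K]$ a nonempty interval. Suppose that intervals with the same $c$ are disjoint. Put $\chi_e=\mathbf 1\{X(c)\in J\}$. Let $\alpha_e(A,W)$ and $\beta_e(B,W)$ lie in a Euclidean unit ball, and set*
$$\iota=I(X;A,W)+I(X;B,W),\qquad \mathrm{err}=\mathbb E\sum_e\|\alpha_e-(-1)^{\chi_e}\beta_e\|^2 .$$
*Then, for an absolute constant $c_0\ge1$,*
$$\mathbb E\sum_e\|\alpha_e\|^2\le c_0\log(2K)\,\big(M+d+K(\iota+\mathrm{err})\big).$$

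*Proof.* Split the family into at most $\log(2K)$ classes, each with lengths in a range $[\lambda,2\lambda)$. It suffices to bound one class by $O(M+d+K(\iota+\mathrm{err}))$. Put $p=\lambda/K$. If $p>1/128$, the class has fewer than $128d$ members. So assume $p\le1/128$.

Let $Y$ be any random variable that determines $W$ and numbers $t_e\in[0,1]$. For an independent uniform $X$, the sum $\sum_e\chi_et_e$ consists of $d$ independent $[0,1]$-valued terms. Its mean $\nu$ lies between $p\sum t_e$ and $2p\sum t_e$. Its log moment generating function is at most $2\nu$ at $1$, and at most $-\nu/2$ at $-1$. The Donsker–Varadhan inequality, applied given $Y$, yields
$$\frac p2\,\mathbb E\sum_et_e-I(X;Y)\ \le\ \mathbb E\sum_e\chi_et_e\ \le\ 4p\,\mathbb E\sum_et_e+I(X;Y).\tag{4}$$

Let $\alpha,\beta$ be the concatenated vectors. Put $\Sigma=\mathbb E\sum_e\chi_e\|\alpha_e\|^2$ and $\Gamma=\mathbb E\|\alpha-\beta\|^2$. Writing $\alpha_e-\beta_e=2\alpha_e-(\alpha_e+\beta_e)$ when $\chi_e=1$ gives
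$$\Gamma\le8\Sigma+2\,\mathrm{err}.$$

Let $\tilde\alpha$ be $\alpha$ plus independent Gaussian noise of variance $32$ in each entry. Put $\hat\alpha=\mathbb E[\alpha\mid W,\tilde\alpha]$, whose blocks also lie in the unit ball. Given $W$, the vector $\alpha$ takes at most $2^M$ values, so Lemma E.2 gives
$$\mathfrak m:=\mathbb E\|\alpha-\hat\alpha\|^2\le64M.$$
We have $I(X;\tilde\alpha\mid A,W)=0$. Comparing with the Gaussian centered at $\beta$ gives $I(X;\tilde\alpha\mid B,W)\le\Gamma/64$.

Apply the upper bound in (4) with $Y=(A,W,\tilde\alpha)$ and $t_e=\|\alpha_e-\hat\alpha_e\|^2/4$. Then apply it with $Y=(B,W,\tilde\alpha)$ and $t_e=\|\beta_e-\hat\alpha_e\|^2/4$. We obtain
$$\mathbb E\sum_e\chi_e\|\alpha_e-\hat\alpha_e\|^2\le4p\,\mathfrak m+4I(X;A,W),$$
$$\mathbb E\sum_e\chi_e\|\beta_e-\hat\alpha_e\|^2\le8p(\mathfrak m+\Gamma)+4I(X;B,W)+\Gamma/16 .$$
Since $2\alpha_e=(\alpha_e-\hat\alpha_e)+(\hat\alpha_e-\beta_e)+(\alpha_e+\beta_e)$,
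$$\tfrac43\Sigma\ \le\ 12p\,\mathfrak m+4\iota+\Gamma/8+\mathrm{err}\ \le\ 12p\,\mathfrak m+4\iota+\Sigma+\tfrac54\mathrm{err}.$$
Hence $\Sigma=O(pM+\iota+\mathrm{err})$. Finally, the lower bound in (4) with $Y=(A,W)$ and $t_e=\|\alpha_e\|^2$ gives $\mathbb E\sum_e\|\alpha_e\|^2\le2(\Sigma+\iota)/p$. As $p\ge1/K$, the lemma follows. ∎

## C THE LOWER BOUND WITH LEAKAGE

In this appendix, $\Lambda$ is the power of two with $2\log n\le\Lambda<4\log n$. We may assume $n$ exceeds any given absolute constant, since otherwise Theorem 6.2 holds for a small enough constant.

### C.1 Counts at unpredictable thresholds

We keep the notation of Appendix B.

**Proposition C.1.** *Let $K\le n$, let $w\ge2$ be a power of two, and let $k$ be a multiple of $\Lambda$. Suppose the upload is at most $M'$, and each of $H(\Pi\mid U)$, $I(X_{\le N};\tau,A_{\le N})$ and $I(X_{\le N};\tau,B_{\le N})$ is at most $C'$, where*
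$$M'+d\le dk/\Lambda^3,\qquad K(C'+dw^2\ln w)\le dN/\Lambda^3.\tag{5}$$
*For $c\in[d]$, let $T_c\in\{0,\dots,K\}$ be determined by $\Psi$, and put $Z_c=\#\{i:X_i(c)\le T_c\}$. Suppose there are random weights $\omega_c\in[0,1]$ with*
$$\mathbb E[\omega_c\mathbf 1\{T_c=t\}\mid\tau,V_i]\le1/k\qquad\text{for all }c,t,i.\tag{6}$$
*Then*
$$\frac1d\sum_c\mathrm{bias}_w(Z_c\mid\Psi)\le\frac1d\sum_c\mathbb E[1-\omega_c]+O(\Lambda^{-1/4}).$$

*Proof.* Apply Lemma B.2 to each coordinate. Since the $X_i$ are independent, $\sum_iI(X_i;\tau,A_i)\le C'$, and likewise for $B_i$. Together with Lemma B.1, this gives a client, whose index we drop, for which
$$I(X;\tau,A)+I(X;\tau,B)+I(V;W\mid\tau,A)+I(V;W\mid\tau,B)+\sum_c\mathbb E\|\alpha_c-(-1)^{\mathbf 1\{X(c)\le T_c\}}\beta_c\|^2\le\theta,$$
where $\theta=(4C'+dw^2\ln w)/N$. By (5), $K\theta\le4d/\Lambda^3$.

Draw $k$ copies $(W^l,\omega^l)$ of $(W,\omega)$, independently given $(\tau,V)$. They define $T^l_c$, $\alpha^l_c$ and $\beta^l_c$. Put $\mathbf W=(W^1,\dots,W^k)$. Conditional independence gives $I(V;\mathbf W\mid\tau,A)\le k\,I(V;W\mid\tau,A)$, and likewise for $B$. Hence
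$$I(X;A,\mathbf W)+I(X;B,\mathbf W)\le k\theta.$$

For each $c$, sort the copies by $T^l_c$, breaking ties by index, and cut the list into blocks of $\Lambda$ copies. Fix two distinct positions in $[\Lambda]$. In each block, let $l,l'$ be the copies at these positions, in sorted order. If $T^l_c<T^{l'}_c$, form the interval $(T^l_c,T^{l'}_c]$ with the vectors $\alpha^l_c\otimes\alpha^{l'}_c$ and $\beta^l_c\otimes\beta^{l'}_c$.

These intervals are disjoint within each coordinate. The product of the two threshold signs is $-1$ exactly when $X(c)$ lies in the interval. The squared error of a tensor product is at most twice the sum of the squared errors of its factors, so $\mathrm{err}\le2k\theta$. Lemma B.3 therefore bounds the expected sum of $\|\alpha^l_c\|^2\|\alpha^{l'}_c\|^2$ over these intervals by
$$c_0\Lambda(M'+d+3Kk\theta)=O(dk/\Lambda^2).$$

Put $\zeta^l_c=\omega^l_c\|\alpha^l_c\|^2$. By (6), $\mathbb E[\zeta^l_c\zeta^{l'}_c\mathbf 1\{T^l_c=T^{l'}_c\}]\le1/k$ for fixed $l\ne l'$. So tied pairs contribute at most $dk$ in total. Summing over all choices of the two positions gives
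$$\mathbb E\sum_c\ \sum_{\text{blocks}}\ \sum_{l\ne l'\text{ in the block}}\zeta^l_c\zeta^{l'}_c=O(dk).$$
Let $\bar\zeta=\frac1d\sum_c\mathbb E\,\omega_c\|\alpha_c\|^2$. There are $dk/\Lambda$ blocks, so by Cauchy–Schwarz the left side is at least $dk(\Lambda\bar\zeta^2-1)$. Thus $\bar\zeta=O(\Lambda^{-1/2})$. Finally,
$$\frac1d\sum_c\mathrm{bias}_w(Z_c\mid\Psi)\le\frac1d\sum_c\mathbb E\|\alpha_c\|\le\frac1d\sum_c\mathbb E[1-\omega_c]+\sqrt{\bar\zeta}.\qquad∎$$

### C.2 Proof of Theorem 6.2

**Parameters.** Let $k$ and $w_r$ be the least powers of two that are at least $\Lambda^5(1+M/d)$ and $32\sqrt D$, respectively. Put $\kappa=k\Lambda^7$. For $j=r,\dots,1$, define
$$\ell_j=\Lambda^7w_j^2,\qquad w_{j-1}=k\ell_j=\kappa w_j^2 .$$
Then $w_0=\kappa^{2^r-1}w_r^{2^r}$. If $w_0>n/4$, then $n\le(2^{14}\kappa)^{2^r-1}D^{2^{r-1}}$, which is the theorem. So assume $w_0\le n/4$. In particular, $r\le\log\log n$. We derive a contradiction.

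**The input distribution.** Relabel the domain so that it starts at $0$. Coordinates are drawn independently, and we describe one of them. Put $N=w_0/\Lambda$.

- One client sits at each of $1,\dots,w_0$.
- For $j\in[r]$, *group $j$* has $N$ clients, independent and uniform on $\{\ell_j,2\ell_j,\dots,w_0\}$.
- Let $q$ be independent and uniform on $[w_0]$. Of the remaining clients, who number at least $n/2$, exactly $\bar n-q$ sit at $0$. The others sit at $w_0+1$.

Let $G_j(y)$ count the values of group $j$ that are at most $y$. For $0\le y\le w_0$, put
$$F(y)=y+\sum_jG_j(y),\qquad\bar F(y)=\mathbb EF(y)=y+\sum_j\frac{\ell_j}{\Lambda}\Big\lfloor\frac y{\ell_j}\Big\rfloor,\qquad\nu=F-\bar F.$$
All three functions are integer-valued. Since $\mathrm{rk}(y)=F(y)+\bar n-q$, the median is $\mu=\min\{y:F(y)\ge q\}$.

Let $\mathcal G$ be the event that

1. for every $j$, the distance from $\mu$ to the multiples of $\ell_j$ exceeds $\ell_j/\Lambda$; and
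2. $|\nu(y)-\nu(y')|\le\Lambda\sqrt{|\bar F(y)-\bar F(y')|}$ for all $y,y'$.

Condition 1 excludes at most $3rw_0/\Lambda$ locations, and hence at most $3rw_0/\Lambda+rN$ values of $q$. By Bernstein's inequality, each pair violates condition 2 with probability at most $2e^{-\Lambda}$. So $\Pr[\mathcal G^c]=O(r/\Lambda)$. On $\mathcal G$, no group member sits at $\mu$, and therefore $F(\mu)=q$.

**Public estimates of the median.** We add a side computation that does not affect the original protocol. Put $y_0=0$. In round $j<r$, clients also additively share $\mathbf 1\{x_i\le y_{j-1}\}$ modulo $n+1$, and the servers broadcast their sums of shares. This reveals $\nu(y_{j-1})-q$. Let $y_j$ be the least $y\in[w_0]$ with $\bar F(y)+\nu(y_{j-1})\ge q$, or $w_0$ if there is none. Let $y_r$ be the protocol's output, clipped to $\{0,\dots,w_0\}$.

The extra shares received by either server are uniform and independent of the original execution. The augmented protocol thus meets the cost hypotheses of Proposition C.1 with
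$$M'=M+rd\Lambda,\qquad C'=L+C+2rd\Lambda\le dD\Lambda^2.$$
For every $j$, the conditions (5) hold with $K=w_0/\ell_j$ and $w=w_j$. Indeed, $M'+d\le(M+d)\Lambda^2\le dk/\Lambda^3$, and
$$K(C'+dw_j^2\ln w_j)\le\frac{w_0}{\ell_j}\cdot2dw_j^2\Lambda^2\le\frac{dN}{\Lambda^3}.$$

Let $\mathcal G_j=\mathcal G$ for $j<r$. Let $\mathcal G_r$ be the event that $\mathcal G$ holds and this output coordinate is a $\Delta$-median.

**Claim.** *For $j\in[r]$, on $\mathcal G_j$ we have $\lfloor y_j/\ell_j\rfloor=\lfloor\mu/\ell_j\rfloor$.*

*Proof of the claim.* By condition 1, it suffices to show $|y_j-\mu|\le\ell_j/\Lambda$. For $j=r$, the rank increases by one at each location near $\mu$, and $\mathrm{rk}(\mu)=\bar n$. So $|y_r-\mu|\le\Delta\le\ell_r/\Lambda$.

For $j<r$, put $e_j=4\Lambda^2\kappa w_j$. If $1\le j<r$, then $w_j\ge\kappa$ and so $e_j\le\ell_j/\Lambda$. We prove $|y_j-\mu|\le e_j$ by induction. The case $j=0$ is immediate.

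We first check that $|\bar F(y_{j-1})-\bar F(\mu)|\le4e_{j-1}$. For $j=1$, this follows from $\bar F\le2w_0$. For $j\ge2$, no multiple of $\ell_{j-1}$ lies between the two points. So groups $s<j$ contribute nothing to the difference, and each group $s\ge j$ contributes at most $(e_{j-1}+\ell_s)/\Lambda\le2e_{j-1}/\Lambda$.

Now $\bar F$ increases by at least one at every step, and $q=\bar F(\mu)+\nu(\mu)$. Hence
$$|y_j-\mu|\le|\nu(y_{j-1})-\nu(\mu)|\le\Lambda\sqrt{4e_{j-1}}=e_j.\qquad∎$$

**Induction over rounds.** For $j\in[r]$, use Appendix B at round $j$ with group $j$ active, and call the resulting variable $\Psi_j$. Put $T_j=\lfloor y_j/\ell_j\rfloor$ and $Z_j=G_j(y_j)$. Then $\Psi_j$ determines $T_j$, and $Z_j$ is the count at threshold $T_j$. Also put $Z_0=q$, and let $\Psi_0$ consist of $R$, all coins and the inputs of all groups.

By the claim, on $\mathcal G_j$ we have
$$Z_j=h_j(\mu),\qquad\text{where }h_0=F\text{ and }h_j(y)=q-y-\sum_{s\ne j}G_s(y)\text{ for }j\ge1.\tag{7}$$
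The function $h_j$ is determined by $\Psi_j$.

Let $\varepsilon_j$ be the average of $\mathrm{bias}_{w_j}(Z_j\mid\Psi_j)$ over the coordinates. Then $\varepsilon_0=0$. For $j\ge1$, let $p$ be the law of $Z_{j-1}\bmod w_{j-1}$ given $\Psi_{j-1}$, and define
$$\omega=\mathbf 1_{\mathcal G_j}\cdot\min\Big\{1,\ \frac1{w_{j-1}\,p(Z_{j-1}\bmod w_{j-1})}\Big\}.$$
This weight satisfies $\mathbb E[1-\omega]\le\Pr[\mathcal G_j^c]+\mathrm{bias}_{w_{j-1}}(Z_{j-1}\mid\Psi_{j-1})$.

On $\mathcal G_j$, the event $T_j=t$ confines $\mu$ to $\ell_j$ locations. By (7), it confines $Z_{j-1}$ to a set of at most $\ell_j$ values determined by $\Psi_{j-1}$ and $t$. Therefore
$$\mathbb E[\omega\mathbf 1\{T_j=t\}\mid\Psi_{j-1}]\le\ell_j/w_{j-1}=1/k .$$
The variable $\Psi_{j-1}$ contains the inputs and coins of group $j$ and all broadcasts before round $j$. It therefore determines $\tau$ and every $V_i$ of that group, and (6) follows. Proposition C.1 gives
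$$\varepsilon_j\le\varepsilon_{j-1}+O(\Lambda^{-1/4})+\tfrac13\mathbf 1\{j=r\}.$$
Since $r\le\log\log n$, we conclude that $\varepsilon_r\le\frac13+o(1)$.

On the other hand, $|\mu-y_r|\le\Delta$ on $\mathcal G_r$. By (7), $Z_r$ then lies in a set of at most $2\Delta+1$ values determined by $\Psi_r$. Hence
$$\varepsilon_r\ge\frac23-o(1)-\frac{2\Delta+1}{w_r}\ge\frac23-\frac3{32}-o(1),$$
a contradiction. ∎

## D THE LOWER BOUND WITH FULL SECURITY

*Proof of Theorem 6.3.* In this appendix, put
$$\Lambda=\log(nb),\qquad K=\lceil(1+M/d)\Lambda^3\rceil,\qquad N=\lfloor n/4\rfloor.$$
We may assume $\Lambda$ is large. If the theorem fails for a small enough constant, then
$$2K^r\le b,\qquad n\ge\Lambda^{12}K(C+1).\tag{8}$$
In particular, $r\le\Lambda$, $\log(2K)\le\Lambda$ and $C/N=O(\Lambda^{-15})$.

Partition $[2K^r]$ into consecutive *level-$j$ cells* of length $2K^{r-j}$, for $0\le j\le r$. Let $P^j_\mu$ be the law of $R$ and the broadcasts through round $j$ when every client holds $\mu$. By full security, every input with median $\mu$ produces this law up to error $n^{-2}$.

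Choose $\mu\in[2K^r]^d$ and a coordinate $c\in[d]$ uniformly. Obtain $\mu'$ by resampling coordinate $c$ uniformly within its level-$j$ cell. Define
$$\eta_j=\mathbb E\,\mathrm{TV}(P^j_\mu,P^j_{\mu'}).$$
Then $\eta_0=0$. At level $r$ we have $\mu'\ne\mu$ with probability $1/2$, and the last broadcast contains the output. So $\eta_r\ge\frac12-n^{-2}$. We will show that $\eta_j\le\eta_{j-1}+O(\Lambda^{-7/4})$, which contradicts $r\le\Lambda$.

Fix $j$, and condition on the box $\mathcal B$ formed by the level-$(j-1)$ cells of the coordinates of $\mu$. Each of these cells has $K$ children. Use Appendix B with $N$ active clients. In each coordinate $c$, client $i$ holds the left endpoint of child number $X_i(c)$. Let $T$ be the number of the child that contains $\mu(c)$.

**Step 1: few thresholds are easy.** Put $\delta=1/(8c_0K\Lambda)$. Given $(\mathcal B,\tau)$, call $(c,t)\in[d]\times[K]$ *easy for client $i$* if there are unit vectors $\alpha(A_i),\beta(B_i)$ with
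$$\mathbb E_{Q^i_\tau}\|\alpha-(-1)^{\mathbf 1\{X_i(c)\le t\}}\beta\|^2\le\delta.$$
Call it *easy* if it is easy for at least half of the active clients.

Suppose $n_i$ pairs are easy for client $i$. Consecutive such thresholds in the same coordinate define at least $n_i-d$ intervals, disjoint within each coordinate. Tensor products of their vectors are unit vectors with expected squared error at most $4\delta$ per interval. Let $\iota_i=I(X_i;A_i)+I(X_i;B_i)$, computed under $Q^i_\tau$. Lemma B.3 gives
$$n_i-d\le c_0\Lambda(M+d+K\iota_i)+n_i/2.\tag{9}$$

To bound $\iota_i$, let all inactive clients hold a fixed $\mu''\in\mathcal B$. The median is then always $\mu''$. By full security, the law of $(X_i,(\tau,A_i))$ is within $n^{-2}$ of the product of its two marginals. By (3), convexity, and the product form of $Q_\tau$,
$$\sum_i\mathbb E\,\mathrm{KL}(P_{V_i\mid\tau}\|Q^i_\tau)\le C.$$
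Pinsker's inequality now shows that, on average over $i$ and $\tau$, the $Q^i_\tau$-law of $(X_i,A_i)$ is within $\sqrt{C/N}+n^{-2}$ of a product law with $X_i$ uniform. The same holds for $B_i$. By Lemma E.4 and concavity, the average of $\iota_i$ is $O(d\Lambda^{-11/4})$.

The number of easy pairs is at most twice the average of the $n_i$. Also, the law of $\tau$ in this execution is within $n^{-2}$ of $P^{j-1}_{\mu''}$. So (9) gives
$$\mathbb E_{\tau\sim P^{j-1}_{\mu''}}\frac{\#\{\text{easy pairs}\}}{dK}=O(\Lambda^{-7/4}).\tag{10}$$

Now obtain $\mu''$ from $\mu$ by resampling coordinate $c$ within its level-$(j-1)$ cell. The pair $(c,T)$ is uniform and independent of $\mu''$, and $\mu''$ determines $\mathcal B$. By (10) and the definition of $\eta_{j-1}$,
$$\mathbb E_{\mu,c}\ \Pr_{\tau\sim P^{j-1}_\mu}[(c,T)\text{ is easy}]\le\eta_{j-1}+O(\Lambda^{-7/4}).\tag{11}$$

**Step 2: at other thresholds, parity is hidden.** Fix $\mu$, $c$ and $\mu'$. Let $\mathcal E$ be any event about $R$ and the broadcasts through round $j$ on which $(c,T)$ is not easy. Put $Z=\#\{i:X_i(c)\le T\}$, and define the matrices
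$$\mathbf G_i(\mathbf a,\mathbf b)=\sum_xQ^i_\tau(x,\mathbf a,\mathbf b)\,(-1)^{\mathbf 1\{x(c)\le T\}}.$$
In the notation of Lemma E.3, each $\mathbf G_i$ has value at most $1$. When $(c,T)$ is not easy, at least half of them have value at most $1-\delta/2$.

Given $U$, there are at most $2^C$ transcripts. Apply (2) and Lemma E.3 to each transcript consistent with $\mathcal E$. For any fixed inputs of the inactive clients, this gives
$$\big|\mathbb E[(-1)^Z\mathbf 1_{\mathcal E}]\big|\le2^Ce^{-\delta N/4}\le n^{-2},\tag{12}$$
where the last step uses (8).

**Step 3: the next digit is hidden.** We claim that
$$|P^j_\mu(\mathcal E)-P^j_{\mu'}(\mathcal E)|\le4/n.\tag{13}$$
This is trivial if $\mu=\mu'$. By symmetry, assume $\mu(c)<\mu'(c)$. For $0\le z\le N+1$, let $\bar n-z$ inactive clients hold $\mu$, and let the others hold $\mu'$. The median is $\mu$ if $Z\ge z$, and $\mu'$ otherwise. By full security and (12),
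$$\Big|\mathbb E\Big[(-1)^Z\big(P^j_\mu(\mathcal E)\mathbf 1\{Z\ge z\}+P^j_{\mu'}(\mathcal E)\mathbf 1\{Z<z\}\big)\Big]\Big|\le2n^{-2}.$$
Subtracting the expressions for $z$ and $z+1$ gives
$$\Pr[Z=z]\cdot|P^j_\mu(\mathcal E)-P^j_{\mu'}(\mathcal E)|\le4n^{-2}.$$
Choosing $z$ with $\Pr[Z=z]\ge1/(N+1)$ proves (13).

Take an event on which $P^j_\mu-P^j_{\mu'}$ attains the total variation distance, and split it according to whether $(c,T)$ is easy. By (11) and (13),
$$\eta_j\le\eta_{j-1}+O(\Lambda^{-7/4})+4/n.$$
Since $n\ge\Lambda^{15}$, this is the required bound. ∎

## E AUXILIARY LEMMAS

**Lemma E.1.** *Let $w\ge2$ be a power of two. There is a map $\Phi$ from laws on $\mathbb Z_w$ to a Euclidean unit ball such that, with $\sigma$ the cyclic shift,*
$$\Phi(\sigma p)=-\Phi(p),\qquad\|\Phi(p)-\Phi(p')\|\le w\|\sqrt p-\sqrt{p'}\|,\qquad\|\Phi(p)\|\ge\mathrm{TV}(p,\mathrm{unif}).$$

*Proof.* Let $z_0,\dots,z_{w-1}$ be the unitary Fourier coefficients of $\sqrt p$. For $1\le s<w$, put $k_s=w/(2\gcd(s,w))$ and
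$$\Phi(p)_s=|z_s|\,(z_s/|z_s|)^{k_s},$$
with value $0$ if $z_s=0$. Regard $\mathbb C^{w-1}$ as a real space. Since $s/\gcd(s,w)$ is odd, a shift multiplies every entry by $-1$.

The map $z\mapsto|z|(z/|z|)^k$ is $k$-Lipschitz. This follows from
$$|ae^{i\theta}-a'e^{i\theta'}|^2=(a-a')^2+4aa'\sin^2\tfrac{\theta-\theta'}2\qquad\text{and}\qquad|\sin kx|\le k|\sin x|.$$
Parseval's identity gives the second property.

Finally, $\|\Phi(p)\|^2=1-z_0^2$, and $z_0$ is the Hellinger affinity between $p$ and the uniform law. The standard bound $\mathrm{TV}^2\le1-z_0^2$ gives the third property. ∎

**Lemma E.2.** *Let $\alpha$ be a random vector with at most $2^M$ values. Let $\tilde\alpha$ be $\alpha$ plus independent Gaussian noise of variance $v$ in each entry. Then $\mathbb E\|\alpha-\mathbb E[\alpha\mid\tilde\alpha]\|^2\le2vM$.*

*Proof.* Let $\mathrm{mmse}(s)$ be the minimum mean squared error at noise variance $1/s$. It is nonincreasing in $s$. The identity of Guo et al. (2005) states that $I(\alpha;\tilde\alpha)=\frac12\int_0^{1/v}\mathrm{mmse}(s)\,ds$. The left side is at most $M$, and the right side is at least $\mathrm{mmse}(1/v)/(2v)$. ∎

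**Lemma E.3** (Cleve et al., 2008; Lee et al., 2008). *For a real matrix $\mathbf G$, define its value $\mathrm{val}(\mathbf G)$ as the maximum of $\sum_{\mathbf a,\mathbf b}\mathbf G(\mathbf a,\mathbf b)\langle\alpha_{\mathbf a},\beta_{\mathbf b}\rangle$ over unit vectors. Then $\mathrm{val}(\mathbf G\otimes\mathbf G')=\mathrm{val}(\mathbf G)\,\mathrm{val}(\mathbf G')$. In particular, for vectors $f,g$ with entries in $[-1,1]$,*
$$\big|f^{\top}(\mathbf G_1\otimes\dots\otimes\mathbf G_N)\,g\big|\le\prod_i\mathrm{val}(\mathbf G_i).$$

**Lemma E.4.** *Let $X$ be uniform on $[K]^d$. Suppose the law of $(X,A)$ is at total variation distance $\varepsilon$ from a product law with the same first marginal. Then $I(X;A)\le3d\log(2K)\sqrt\varepsilon$.*

*Proof.* Couple $A$ with a variable $A'$ that is independent of $X$, so that $J=\mathbf 1\{A\ne A'\}$ has mean $\varepsilon$. Then
$$I(X;A)\le I(X;A',J,A)\le H(J)+\varepsilon d\ln K\le2\sqrt\varepsilon+\varepsilon d\ln K.\qquad∎$$
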